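# Learning Limits of Sequence Models in Non-Solvable State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

State tracking, the task of composing a long sequence of permutations, is a standard test for sequence models. Much is known about which architectures can represent it, and far less about whether training finds the solution. We study learning from final answers, for words of length $n$ over $q$ letters, using the invariance of training under permutations of the letters. We obtain two results. (i) For every non-solvable group, a model with fewer than about $nq$ trainable bits needs $e^{\Omega(\min(n,q))}$ examples, although $O(q)$ bits represent the solution. The bound is unconditional and concerns a fixed task. It holds for recurrent networks and causal Transformers trained online by SGD or Adam without added noise. (ii) This threshold is tight up to logarithms, while solvable groups can be learned with $O(q^2)$ bits at every length. Solvability, known to govern what shallow models can express, thus also governs what invariant learners of limited size can learn.

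## 1. Introduction

Following a chess game, executing a program and locating a ball under shuffled cups all require *state tracking*. Its usual formalization is the word problem of a finite group: each letter stands for a group element, and the model must output the product. By Barrington's theorem [1], this problem is $\mathsf{NC}^1$-complete for non-solvable groups. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, it is then out of reach of constant-depth Transformers [2] and of common state-space models [3]. This has prompted the design of more expressive architectures [4].

An alternative line of work asks whether an expressive model can be *trained* on such tasks. Statistical query lower bounds are known for families of automata [5] and of composition tasks [6]. Closest to our setting, Abbe et al. [7] prove that one fixed composition task is hard for bidirectional Transformers trained with noisy or coarsely rounded population gradients, even with an unsupervised scratchpad. Their proof permutes positions, so it applies neither to recurrent nor to causal models. Amiri et al. [8, Appendix E.2] pose the extension to causal masking as an open problem. Moreover, none of these bounds covers ordinary SGD, which can emulate any efficient learner on a suitable network [9]. Barzilai and Shamir [10] call for lower bounds on unmodified SGD, and prove some for multi-index models under conditions on the gradients.

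We start from a symmetry that recurrent and causal models do have. D'Inverno, Brugiapaglia and Ravanelli [11], building on [12], study how swapping two letters leaves training invariant in distribution. If the swap also fixes the training set, the network must rate a word and its image equally. This is called *rating impossibility*; see [13, 14] for related uses of invariance. In state tracking every letter occurs in training, so the data are not invariant. We show that a learner of limited size cannot exploit the difference. This lets us answer the following question: *"Can a sequence model learn to track a state from final answers alone?"* Our contributions are as follows.

- **(i)** For non-solvable groups, invariant learners with fewer than $nq/\mathrm{polylog}(n)$ trainable bits are *unable* to do so without exponentially many examples (Theorem 3.4). Theorem 3.5 gives a similar result for the shell game. With noisy gradients, as in [7], both results hold at any model size (Proposition 3.3).
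- **(ii)** Invariant learners are *able* to learn the largest solvable quotient of the group with $O(q^2)$ bits, and the whole group with $O(nq\log q)$ bits (Theorem 3.7). This determines the optimal accuracy on both sides of the threshold (Corollary 3.8).

The proof of (i) uses the memory–sample method of Raz [15] and of Garg, Raz and Tal [16]. Combined with pairwise correlation estimates, as in statistical query bounds, that method gives at most order $q^2$ bits here. Our main new step shows that *many* relabelings of a non-solvable task give almost independent answers on a random word, at a rate that depends only polylogarithmically on their number. It combines the commutator trick of [17, 1] with a comparison argument in the style of [18].

In §2 we describe the task, the learners and their invariance. In §3 we state and prove the results, and in §4 we list some open questions.

## 2. Notation and background

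### 2.1 Groups and state tracking

Let $G$ be a finite group of order $K\ge2$, and let $R$ be the last term of its derived series. Then $R$ is normal, $[R,R]=R$, and $G/R$ is the largest solvable quotient of $G$. The group $G$ is solvable exactly when $R=\{1\}$. For $G=S_N$ with $N\ge5$, we have $R=A_N$.

Let $\mathcal A$ be an alphabet of $q$ letters. A *labeling* is a map $\varphi:\mathcal A\to G$, extended to words by $\varphi(w)=\varphi(w_1)\cdots\varphi(w_n)$. An example is a pair $z=(w,\varphi(w))$ with $w$ uniform in $\mathcal A^n$, and we denote its law by $P_\varphi$.

A labeling is *$\alpha$-balanced* if every element of $G$ is the value of at least $\alpha q$ letters. Such labelings arise from tokenization. Fix a generating set containing $1$, and let the letters be all blocks of $b$ generators. For large $b$, the product labeling is $1/(2K)$-balanced.

### 2.2 Learners with bounded state

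A *learner with $S$ bits* reads a dataset $D=(z_1,\dots,z_T)$ of independent examples and updates a state
$$s_t=F_t(\omega,s_{t-1},z_t)\in\{0,1\}^S,\qquad s_0=s_0(\omega).$$
It then assigns to any pair $z=(w,y)$ a rating $L(D,z)=f(\omega,s_T,z)\in[0,1]$. The maps $F_t$ and $f$ are arbitrary. The random seed $\omega$ is independent of the data and may have any size. If the ratings sum to one over $y$, the *accuracy* is the expected rating of the correct answer on a fresh word.

For a network stored in finite precision, $S$ counts the trainable weights, the optimizer's buffers and the minibatch gradient accumulator. It does not count frozen weights, activations or a scratchpad generated for one example. Training a chain of thought with a reward for the final answer is therefore a special case.

### 2.3 Invariant learners and rating impossibility

A permutation $\tau$ of $\mathcal A$ acts on examples by changing each letter of $w$ and keeping $y$. Following [11, 12], we call $L$ *invariant* if
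$$L(\tau(D),\tau(z))\overset d=L(D,z)\qquad\text{for all }\tau,\ D,\ z.$$

Consider a model with parameters $(B,E)$, where $E$ has one row $E_a$ per letter. This row holds the embedding of $a$ and its optimizer buffers. The rating is a function of $(B,E_{w_1},\dots,E_{w_n},y)$. From the same quantities, and possibly fresh randomness, a training step computes a new $B$ and vectors $\gamma_1,\dots,\gamma_n$. It then applies a common rule to every row:
$$E_a\leftarrow\Psi_t\Big(E_a,\ \sum_{i:\,w_i=a}\gamma_i,\ B\Big).\tag{1}$$
This describes SGD, momentum and Adam, with weight decay and rounding. The loss and the architecture above the embedding layer are arbitrary.

**Lemma 2.1 (Invariance of training; cf. [11, 12]).** *If the initial rows of $E$ are i.i.d. and independent of all other randomness, the learner (1) is invariant.*

*Proof.* Start the run on $\tau(D)$ from the table $E'$ given by $E'_{\tau(a)}=E_a$, which has the same law as $E$. Use the same remaining randomness in both runs. By induction, both runs look up the same sequence of rows, compute the same $B$ and $\gamma_i$, and preserve $E'_{\tau(a)}=E_a$. Their ratings of $\tau(z)$ and $z$ coincide. ∎

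We measure what is learned beyond the solvable quotient by the *advantage*
$$\mathrm{Adv}(L,\varphi)=\mathbb E\,L\big(D,(w,\varphi(w))\big)-\mathbb E\,L\big(D,(w,\varphi(w)g)\big),\tag{2}$$
where $D\sim P_\varphi^T$, $w$ is a fresh word and $g$ is uniform in $R$. A small advantage is an approximate form of rating impossibility. In particular, the accuracy is at most $1/|R|+\mathrm{Adv}(L,\varphi)$.

The permutation $\tau$ maps $P_\varphi$ to $P_{\varphi\circ\tau^{-1}}$. Hence every invariant learner satisfies
$$\mathrm{Adv}(L,\varphi)=\mathrm{Adv}(L,\varphi\circ\tau^{-1}).\tag{3}$$

## 3. Theoretical analysis

In §3.1 we prove a general impossibility theorem, which we apply to non-solvable groups in §3.1.1 and to the shell game in §3.1.2. In §3.2 we give the matching positive results.

### 3.1 What sequence models cannot learn: approximate rating impossibility

Let $\Pi$ be a group of letter permutations that preserve $\varphi$ modulo $R$, and let $\mathcal X$ be the orbit of $\varphi$ under $\Pi$. We write $\mu$ for the uniform measure on $\mathcal X$ and $\mathbb E_\psi$ for the average under $\mu$.

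For $\psi\in\mathcal X$, the scrambled example $(w,\psi(w)g)$ has a law $Q$ that does not depend on $\psi$. The density of $P_\psi$ with respect to $Q$ is
$$p_\psi(w,y)=|R|\,\mathbf 1[y=\psi(w)]\le K.$$

The first lemma is a variant of the extractor theorem of [16]. We need it for prediction with group-valued labels, so we give a direct proof. The truncation and the high-moment potential are ideas from [15, 16].

**Lemma 3.1 (Limits of a bounded state).** *Let $0<\delta\le1/\max(4,K)$, $M\ge\delta^{-2}$ and $k\ge12$. Assume that every $u:\mathcal X\to[0,1]$ satisfies*
$$Q\Big\{z:\ \mathbb E_\psi[u(\psi)p_\psi(z)]>(1+\delta)\,\mathbb E_\psi u+M^{-4}\Big\}\le\delta K^{-k}.\tag{4}$$
*Then every learner with $T\le1/(4\delta)$ and $S\le\frac k4\log_2M$ satisfies $|\mathbb E_\psi\mathrm{Adv}(L,\psi)|\le3\delta$.*

*Proof.* It suffices to treat a fixed seed. Let $\mathbb E_0$ and $\|\cdot\|_k$ refer to a run on examples drawn from $Q$, and let $Q_t(s)$ be the probability that $s_t=s$ in that run. States with $Q_t(s)=0$ are never reached under any $P_\psi$, and we ignore them.

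For the run on $P_\psi$, define recursively
$$\Lambda_t(s,\psi)=\frac{\Pr(s_t=s,\ \text{the run has not halted before time }t)}{Q_t(s)},$$
and *halt* the run at time $t$ if $\Lambda_t(s_t,\psi)>M$. Put $\tilde\Lambda_t=\Lambda_t\mathbf 1[\Lambda_t\le M]$. Then $\Lambda_0=1$ and
$$\Lambda_{t+1}(s_{t+1},\psi)=\mathbb E_0\big[\tilde\Lambda_t(s_t,\psi)\,p_\psi(z_{t+1})\,\big|\,s_{t+1}\big]\le KM.\tag{5}$$

*A moment bound.* Fix $H\subseteq\mathcal X$ and set
$$X_t=\mathbb E_\psi[\mathbf 1_H\Lambda_t(s_t,\psi)],\qquad Y_t=\mathbb E_\psi[\mathbf 1_H\tilde\Lambda_t(s_t,\psi)\,p_\psi(z_{t+1})].$$
We always have $Y_t\le KX_t$. Condition on $s_t$ and apply (4) to $u=\mathbf 1_H\tilde\Lambda_t(s_t,\cdot)/M$. This gives $Y_t\le(1+\delta)X_t+M^{-3}$, except with probability $\delta K^{-k}$. Therefore
$$\mathbb E_0[Y_t^k\mid s_t]\le(1+\delta)\big((1+\delta)X_t+M^{-3}\big)^k.$$
By (5) and Jensen's inequality,
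$$\|X_{t+1}\|_k\le\|Y_t\|_k\le(1+\delta)^2\big(\|X_t\|_k+M^{-3}\big).$$
Since $X_0=\mu(H)$ and $(1+\delta)^{2T}\le2$, we obtain
$$\|X_t\|_k\le2\big(\mu(H)+TM^{-3}\big)\qquad(t\le T).\tag{6}$$

*Halting is rare.* Fix $t$ and a state $s$ with $Q_t(s)\ge(4/M)^k$, and take $H=\{\psi:\Lambda_t(s,\psi)>M\}$. Then
$$\|X_t\|_k\ge Q_t(s)^{1/k}M\mu(H)\ge4\mu(H),$$
so (6) yields $\mu(H)\le TM^{-3}$. The remaining states have total $Q_t$-mass at most $2^S(4/M)^k\le M^{-k/4}\le M^{-3}$, where we used $M\ge16$. By (5), the probability of ever halting, averaged over $\psi$, is at most
$$T\cdot KM\cdot(T+1)M^{-3}\le2KT^2M^{-2}\le\delta/8.$$

*The test example.* Let $\bar\Lambda=\mathbb E_\psi\tilde\Lambda_T(s_T,\psi)$, so that $\mathbb E_0\bar\Lambda\le1$. On average over $\psi$, the runs that never halt contribute to the first term of (2) the amount
$$\mathbb E_0\mathbb E_{z\sim Q}\Big[f(s_T,z)\,\mathbb E_\psi[\tilde\Lambda_T\,p_\psi(z)]\Big]\le\mathbb E_0\mathbb E_{z\sim Q}\big[f(s_T,z)\bar\Lambda\big]+2\delta+M^{-3}.$$
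The inequality follows from (4) with $u=\tilde\Lambda_T(s_T,\cdot)/M$. The expectation on the right is the contribution of the same runs to the second term of (2). Adding the halting probability gives $\mathbb E_\psi\mathrm{Adv}\le3\delta$. Replacing $f$ by $1-f$ gives the other side. ∎

We verify (4) by running several labelings on the same word. Let $V\subset\mathbb R^G$ be the space of functions that sum to zero on each coset of $R$, with the Euclidean norm. The group $G^r$ acts orthogonally on $V^{\otimes r}\subset\mathbb R^{G^r}$ by $(U(h)v)(g)=v(gh)$. For a tuple $\boldsymbol\psi=(\psi_1,\dots,\psi_r)$, define
$$\boldsymbol\psi(a)=(\psi_1(a),\dots,\psi_r(a)),\qquad U_a=U(\boldsymbol\psi(a)),\qquad A_{\boldsymbol\psi}=\frac1q\sum_aU_a.$$

**Theorem 3.2 (Rating impossibility for invariant learners with bounded state).** *Let $M^{-1/2}\le\delta\le K^{-12}$, and let $r$ be even with $2\le r\le M$. Suppose that $\mathcal X$ carries a $\Pi$-invariant relation, "$\psi$ is separated from $\psi'$", such that*

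- *(a) it fails with probability at most $M^{-16}$ for independent $\psi,\psi'\sim\mu$;*
- *(b) $\|A_{\boldsymbol\psi}\|^n\le\delta^{4r}$ whenever $\psi_1$ is separated from each of $\psi_2,\dots,\psi_r$.*

*Then $|\mathrm{Adv}(L,\varphi)|\le3\delta$ for every invariant learner with*
$$T\le\frac1{4\delta}\qquad\text{and}\qquad S\le\frac{r\,\ln(1/\delta)\,\log_2M}{8\ln K}.\tag{7}$$

*Proof.* Put $k=r\ln(1/\delta)/(2\ln K)\ge12$. By (3) and Lemma 3.1, it is enough to prove (4). If $\mathbb E_\psi u\le M^{-4}/K$, the event in (4) is empty. Otherwise, let $\nu$ be the probability measure proportional to $u\mu$. Its density is at most $KM^4\le M^5$.

*Most tuples contain a separated member.* Call a tuple *bad* if for every $i$ there is $j(i)\ne i$ such that $\psi_i$ is not separated from $\psi_{j(i)}$. There are at most $r^r$ maps $j$. For each of them, the graph with edges $\{i,j(i)\}$ has no isolated vertex, so it contains a forest with at least $r/2$ edges.

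Since $\Pi$ is transitive on $\mathcal X$, the bound in (a) also holds conditionally on either labeling. Removing leaves one at a time shows that separation fails along the whole forest with $\mu^r$-probability at most $M^{-8r}$. Hence
$$\nu^r(\text{bad})\le M^{5r}r^rM^{-8r}\le M^{-2r}\le\delta^{4r}.$$

*The tail bound.* For $y\in G$, let $\chi_y(g)=|R|\mathbf 1[g=y]-\mathbf 1[g\in yR]$. Then $\chi_y\in V$ and $\|\chi_y\|\le K$. On the support of $Q$ we have $p_\psi(w,y)-1=\chi_y(\psi(w))$. For every tuple,
$$\Big|\mathbb E_w\prod_{j=1}^r\chi_y(\psi_j(w))\Big|=\big|(A_{\boldsymbol\psi}^n\chi_y^{\otimes r})(1,\dots,1)\big|\le K^r\|A_{\boldsymbol\psi}\|^n.\tag{8}$$
We always have $\|A_{\boldsymbol\psi}\|\le1$, and (b) applies after reordering to every tuple that is not bad. Expanding the $r$-th power gives
$$\mathbb E_w\big(\mathbb E_{\psi\sim\nu}\,\chi_y(\psi(w))\big)^r\le2K^r\delta^{4r}.$$
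The event in (4) requires $\mathbb E_{\psi\sim\nu}\chi_y(\psi(w))>\delta$. By Markov's inequality and a union bound over $y$, its probability is at most
$$2K^{r+1}\delta^{3r}\le\delta^{2r-2}\le\delta^{1+r/2}=\delta K^{-k}.\qquad∎$$

For comparison with [7], we record that gradient noise can replace the restriction on the state. The argument is the standard one of [9, 14]. A *noisy gradient learner* has unlimited state and sees only the vectors $\mathbb E_{P_\varphi}h_t+\mathcal N(0,\sigma^2I)$ for $t\le T$. The functions $h_t$, such as clipped gradients, are chosen adaptively and satisfy $\|h_t(z)\|\le1$. Because the noise is isotropic, the coupling of Lemma 2.1 still gives (3) for networks trained in this way.

**Proposition 3.3 (Noisy gradients and unlimited size).** *If the hypotheses of Theorem 3.2 hold with $r=2$, every noisy gradient learner satisfying (3) has $|\mathrm{Adv}(L,\varphi)|\le\delta(1+\sqrt T/\sigma)$.*

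*Proof.* Let $\Gamma(\psi,\psi')=\mathbb E_Q[(p_\psi-1)(p_{\psi'}-1)]$. We always have $|\Gamma|\le K$, and (8) gives $|\Gamma|\le K^3\delta^8$ on separated pairs. The Hilbert–Schmidt norm of $\Gamma$ on $L^2(\mu)$ is thus at most $K^3\delta^8+KM^{-8}\le\delta^2$. Applying this to each coordinate of $h$, we get
$$\mathbb E_\psi\|\mathbb E_{P_\psi}h-\mathbb E_Qh\|^2\le\delta^2\qquad\text{whenever }\|h\|\le1.$$

The Kullback–Leibler divergence of the run on $Q$ from the run on $P_\psi$ therefore averages at most $T\delta^2/(2\sigma^2)$. By Pinsker's inequality, training on $Q$ instead changes the average advantage by at most $\delta\sqrt T/\sigma$. A rating function trained on $Q$ is independent of $\psi$. Taking it as $h$ bounds its average advantage by $\delta$ in absolute value. ∎

#### 3.1.1 Application to non-solvable groups

Both applications use three facts. Fix a unit vector $v\in V^{\otimes r}$ and let $\Delta(h)=\|U(h)v-v\|$. This function satisfies $\Delta(hh')\le\Delta(h)+\Delta(h')$ and $\Delta(h^{-1})=\Delta(h)$.

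First, the average of $U(g,1,\dots,1)v$ over $g\in R$ is zero, by the definition of $V$. Hence
$$\max_{g\in R}\Delta(g,1,\dots,1)\ge1.\tag{9}$$

Second, the variance identity gives
$$1-\|A_{\boldsymbol\psi}v\|^2=\frac1q\sum_a\|U_av-A_{\boldsymbol\psi}v\|^2=\frac1{2q^2}\sum_{a,b}\|U_av-U_bv\|^2.\tag{10}$$

Third, for $\ell$ a power of two, define iterated commutators by $\kappa_1(g)=g$ and
$$\kappa_{2\ell}(g_1,\dots,g_{2\ell})=[\kappa_\ell(g_1,\dots,g_\ell),\ \kappa_\ell(g_{\ell+1},\dots,g_{2\ell})].$$
Each argument occurs $\ell$ times in $\kappa_\ell$, counting inverses, and $\kappa_\ell=1$ as soon as one argument equals $1$. Moreover, the values of $\kappa_\ell$ on $R^\ell$ generate $R$. Indeed, suppose this holds for $\ell$. The values of $\kappa_{2\ell}$ generate a normal subgroup of $R$ modulo which these generators commute, and that subgroup is $R$ because $[R,R]=R$.

**Theorem 3.4 (Inability to learn non-solvable state tracking).** *Let $G$ be non-solvable and $\alpha>0$. There are $c,C>0$, depending only on $G$ and $\alpha$, with the following property. Let $\varphi$ be any $\alpha$-balanced labeling, and assume $m:=\min(n,q)\ge C$ and $n\le e^{cq}$. Then every invariant learner with*
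$$S\le\frac{c\,nq}{(1+\ln(n/m))^4}\qquad\text{and}\qquad T\le e^{cm}$$
*has $|\mathrm{Adv}(L,\varphi)|\le e^{-cm}$. In particular, its accuracy is at most $1/|R|+e^{-cm}$.*

*Proof.* We check the hypotheses of Theorem 3.2.

*The relabelings.* Let $I$ consist of half of the letters with value $1$, rounded down, so that $|I|\ge\alpha q/3$. Let $J=\varphi^{-1}(R)\setminus I$, and let $\Pi$ be the group of all permutations of $J$. For $\psi\in\mathcal X$ and $g\in R$, the set $J_g(\psi)=\{a\in J:\psi(a)=g\}$ has at least $\alpha q/2$ elements.

Say that $\psi$ is separated from $\psi'$ if, for every $g\in R$, at least a fraction $\alpha/4$ of the letters $a\in J_g(\psi)$ have $\psi'(a)=1$. For $\psi'\sim\mu$, this fraction has mean at least $\alpha/2$. By Hoeffding's inequality for sampling without replacement, separation fails with probability at most $Ke^{-\alpha^3q/16}$. So (a) holds with $M=e^{\alpha^3q/512}$ when $C$ is large.

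*The spectral gap.* Let $\psi_1$ be separated from $\psi_2,\dots,\psi_r$, and let $\ell$ be the least power of two with $\ell\ge(4/\alpha)\ln(2r)$. Write $e(a)=\|U_av-v\|$ and $\bar e=\frac1q\sum_ae(a)$.

Fix $g_1,\dots,g_\ell\in R$, and draw $a_i$ uniformly from $J_{g_i}(\psi_1)$, independently. Then $\mathbb E\sum_ie(a_i)\le2\ell\bar e/\alpha$. With probability at least $1-r(1-\alpha/4)^\ell\ge1/2$, each $\psi_j$ with $j\ge2$ takes the value $1$ on some $a_i$. Some outcome in this event has $\sum_ie(a_i)\le4\ell\bar e/\alpha$. For that outcome,
$$\kappa_\ell\big(\boldsymbol\psi(a_1),\dots,\boldsymbol\psi(a_\ell)\big)=\big(\kappa_\ell(g_1,\dots,g_\ell),1,\dots,1\big),$$
and this element has $\Delta\le4\ell^2\bar e/\alpha$.

The values of $\kappa_\ell$ generate $R$, so every $g\in R$ is a product of at most $K$ of them. By (9), $\bar e\ge\alpha/(4K\ell^2)$. Since $U_b$ is the identity for $b\in I$, (10) gives
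$$1-\|A_{\boldsymbol\psi}v\|^2\ge\frac{|I|}q\,\bar e^{\,2}\ge\frac{\alpha^3}{48K^2\ell^4}.$$
Thus $\|A_{\boldsymbol\psi}\|\le\exp(-c_1/\ln^4(2r))$ for some $c_1=c_1(G,\alpha)>0$.

*The parameters.* Put $\rho=n/m$, $\lambda=1+\ln\rho$, $r=2\lceil\rho/\lambda^4\rceil$ and $\delta=e^{-c_2m}$. Since $1\le\lambda^4\le13\rho$, we have $r\le4\rho$ and $r\le28\rho/\lambda^4$. Hence $\ln(2r)\le3\lambda$ and $r\ln^4(2r)\le2268\rho$. Condition (b) therefore holds if $c_2\le c_1/9072$.

Taking also $c_2\le\alpha^3/1024$ ensures $\delta\ge M^{-1/2}$. The conditions $\delta\le K^{-12}$ and $r\le M$ hold for large $C$ and small $c$. Finally, $r\ln(1/\delta)\ge2c_2n/\lambda^4$ and $\log_2M\ge\alpha^3q/512$. So (7) covers the stated ranges of $S$ and $T$, and $3\delta\le e^{-cm}$. ∎

#### 3.1.2 Application to the shell game

In a balanced labeling, many letters have the same meaning. This is not the source of the hardness. In the *shell game* with $N$ cups, the letters are the $q=\binom N2$ transpositions of $G=S_N$, and each stands for itself.

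**Theorem 3.5 (Inability to learn the shell game).** *There is an absolute constant $c>0$ such that the following holds for large $N$ and $N^7\le n\le e^{cN^2}$. Every invariant learner with*
$$S\le\frac{c\,n}{N^3\ln^5n}\qquad\text{and}\qquad T\le e^{cN^2}$$
*has $|\mathrm{Adv}(L,\varphi)|\le e^{-cN^2}$. In particular, it locates a ball placed under the first cup with probability at most $1/N+e^{-cN^2}$, even if the training labels reveal the whole final permutation.*

*Proof.* All letters are odd, so we may take $\Pi$ to be the group of all letter permutations. Say that $\psi$ is separated from $\psi'$ if at least half of the pairs of distinct letters that overlap under $\psi$ are disjoint under $\psi'$.

*Separation.* There are $q(N-2)$ overlapping pairs under $\psi$. The fraction of them that overlap under a uniform $\psi'$ has mean $4/(N+1)\le1/4$. It changes by at most $4/q$ when two values of $\psi'$ are exchanged. Reveal these values one at a time. By Azuma's inequality, separation fails with probability at most $e^{-q/512}$. So (a) holds with $M=e^{q/8192}$. We take $\delta=M^{-1/2}$, which is at most $(N!)^{-12}$ for large $N$.

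*The spectral gap.* Let $\psi_1$ be separated from $\psi_2,\dots,\psi_r$, and let $\ell$ be the least power of two with $\ell\ge\log_2r$. Choose $\ell$ pairs $(a_i,b_i)$ that overlap under $\psi_1$, independently and uniformly. Since $(r-1)2^{-\ell}<1$, there is a choice for which each $\psi_j$ with $j\ge2$ makes some pair disjoint.

The element $(\boldsymbol\psi(a_i)\boldsymbol\psi(b_i))^2$ has a 3-cycle as its first coordinate. It equals $1$ in every coordinate where the pair is disjoint. Conjugating by at most three letters turns the first coordinate into any prescribed 3-cycle. The result is a product of an even number, at most ten, of the involutions $\boldsymbol\psi(a)$.

For $N\ge5$, every 3-cycle $g$ is a commutator of two 3-cycles, and hence a value of $\kappa_\ell$ on 3-cycles. It follows that $(g,1,\dots,1)$ is a product of at most $5\ell^2$ elements of the form $\boldsymbol\psi(a)\boldsymbol\psi(b)$. Every element of $A_N$ is a product of at most $N$ 3-cycles. By (9), some letters $a,b$ satisfy
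$$\|U_av-U_bv\|=\Delta\big(\boldsymbol\psi(a)\boldsymbol\psi(b)\big)\ge\frac1{5N\ell^2}.$$
The first identity in (10), together with $2q\le N^2$, gives $\|A_{\boldsymbol\psi}\|\le\exp(-1/(50N^4\ell^4))$.

*The parameters.* Condition (b) holds for $r=2\lfloor c_3n/(N^6\ln^4n)\rfloor$ with a small absolute constant $c_3$. The range of $n$ ensures $2\le r\le M$. The bound on $S$ in (7) has order $rN^3/\ln N$, which is at least a constant times $n/(N^3\ln^5n)$. This proves the bound on the advantage.

For the last claim, rate $(w,y)$ by the probability assigned to the cup where $y$ sends the ball. Since $A_N$ is transitive, the second term of (2) equals $1/N$. ∎

**Remark 3.6 (On the assumptions of Theorems 3.4 and 3.5).** The restriction on $S$ leaves ample room to represent the solution. For fixed $G$, a linear recurrent network that looks up one permutation matrix per letter is exact at every length and has $O(q)$ bits. Up to logarithms, Theorem 3.4 applies once the word length exceeds a constant times the number of trainable bits per letter. Similarly, Theorem 3.5 rules out any model of size polynomial in $N$ at some polynomial length. Both proofs also verify the hypotheses with $r=2$, so Proposition 3.3 applies to both tasks.

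### 3.2 What invariant learners can learn: the solvable quotient

We now show that the accuracy $1/|R|$ and the size $nq$ in Theorem 3.4 are the right ones. The first learner below uses the standard device of lifting through elementary abelian layers.

**Theorem 3.7 (Learning with small and large states).** *Fix $G$, and let $n\ge1$ and $q\ge2$. There are invariant learners with the following guarantees for every labeling $\varphi$.*

- *(a) Using $O(q^2)$ bits and $O(q^2)$ examples, with probability at least $1-O(e^{-q})$, the learner computes the coset $\varphi(w)R$ for all $w\in\mathcal A^n$.*
- *(b) For $0<\varepsilon<1$, using $T=O((q+\ln(1/\varepsilon))/\varepsilon)$ examples and $O(Tn\log q)$ bits, the learner has accuracy at least $1-\varepsilon$.*

*The implied constants depend only on $G$.*

*Proof.* Any learner becomes invariant if it first applies one uniformly random letter permutation to all its inputs. Guarantees that hold for every $\varphi$ are preserved, so we may ignore invariance.

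For (b), store all the examples and predict with any consistent labeling. A labeling with error above $\varepsilon/2$ survives with probability at most $e^{-\varepsilon T/2}$. A union bound over the $K^q$ labelings finishes the proof.

For (a), choose normal subgroups $G=N_0\supset N_1\supset\dots\supset N_h=R$ of $G$ with elementary abelian quotients $N_i/N_{i+1}$. Let $\varphi_i$ be $\varphi$ modulo $N_i$. Let $\mathcal H_i$ be the set of maps $\psi:\mathcal A\to G/N_i$ that agree with $\varphi_i$ on all words of length $n$. It contains $\varphi_i$. For a fixed letter $b$, each of its members satisfies $\psi(a)=\varphi_i(ab^{n-1})\psi(b)^{1-n}$. Hence $|\mathcal H_i|\le K$.

*A wrong map errs often.* Let $\psi\notin\mathcal H_i$ and consider the Markov chain
$$Z_j=\psi(w_1\cdots w_j)^{-1}\varphi_i(w_1\cdots w_j).$$
Each letter acts on its states by a bijection, so the largest atom of $Z_j$ cannot increase with $j$. If every $Z_j$ is deterministic, then $Z_n\ne1$ surely. Otherwise, the first non-deterministic $Z_j$ has no atom above $1-1/q$. In both cases, $\psi$ errs with probability at least $1/q$.

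*Lifting one layer.* The set $\mathcal H_0$ contains only the trivial map. Suppose that $\mathcal H_i$ is known. For each of its members, fix a lift $\tilde\psi$ to $G/N_{i+1}$. All other lifts have the form $a\mapsto x_a\tilde\psi(a)$, with $x_a$ in the vector space $N_i/N_{i+1}$. The value of such a lift on $w$ is
$$\Big(\prod_{j=1}^n\tilde\psi(w_{<j})\,x_{w_j}\,\tilde\psi(w_{<j})^{-1}\Big)\tilde\psi(w).$$
Conjugation acts linearly on $N_i/N_{i+1}$, so each example imposes affine equations on $O(q)$ unknowns over a prime field. The learner keeps these systems, at most $K$ of them, in echelon form. This takes $O(q^2)$ bits.

Every member of $\mathcal H_{i+1}$ is one of these lifts and solves its system. After $\lceil q^2(1+\ln K)\rceil$ examples, no other lift survives, except with probability $e^{-q}$. The learner then knows $\mathcal H_{i+1}$; it aborts if more than $K$ lifts survive. After $h$ phases, it predicts with any member of $\mathcal H_h$. ∎

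**Corollary 3.8 (Solvability decides learnability).** *Fix $G$, $\alpha>0$ and exponents $a>1$, $b>2$. Let $n=\lfloor q^a\rfloor$, $S=\lfloor q^b\rfloor$ and $T=q^3$. As $q\to\infty$, the best accuracy of an invariant learner on any $\alpha$-balanced labeling tends to*
$$\begin{cases}1/|R|&\text{if }b<a+1,\\[2pt] 1&\text{if }b>a+1.\end{cases}$$
*The same holds for all $q^3\le T\le e^{cq}$, with $c=c(G,\alpha)>0$. In particular, for $b<a+1$ the task is learnable if and only if $G$ is solvable.*

*Proof.* Theorem 3.7(a), followed by a uniform guess inside the coset, attains $1/|R|-o(1)$. For $b<a+1$, this is optimal by Theorem 3.4 if $R\ne\{1\}$, and trivially otherwise. For $b>a+1$, apply Theorem 3.7(b) with $\varepsilon=1/\ln q$. ∎

**Remark 3.9 (Scope of the results).** The learners of Theorem 3.7 are not gradient methods. They show that our lower bound is essentially optimal among invariant learners, and do not show that SGD learns solvable groups. The lower bounds assume fresh, uniformly random words and a large alphabet. Their constants are not optimized, and we report no experiments. Supervision by final answers on long words is essential: given words of length one, or all intermediate states, a table of $O(q)$ bits is filled correctly with high probability after $O(q\log q)$ examples.

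## 4. Conclusions

We have shown that the letter symmetry behind rating impossibility also limits learning when every letter is seen in training. For non-solvable state tracking, an invariant learner needs either exponentially many examples or nearly enough trainable state to store a sufficient training set. This holds for every architecture above the embedding layer and requires neither gradient noise nor a complexity assumption. For long words, the best learners with between order $q^2$ and about $nq$ bits recover the solvable quotient and nothing more. In this regime, a curriculum or intermediate supervision saves exponentially many examples.

Three questions remain open. The first is to close the logarithmic gap between Theorems 3.4 and 3.7, and to find the exact threshold for the shell game. The second concerns partial labels, such as the position of one ball. Our lower bounds still apply to them, but the learner of Theorem 3.7(a) does not, so some solvable groups may become hard. The third is whether specific architectures trained by noiseless SGD still fail above $nq$ bits. By Theorem 3.7(b), such a sample lower bound would have to use more than invariance.
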